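\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Searching Network Equilibria in Combined Models\\ Faster than One All-or-Nothing Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the combined model of trip distribution, nested mode choice and traffic assignment, with Beckmann costs or with the hard capacities of the stable dynamics model. On a network of size $n$ this model has $O(n)$ input data but up to $n^2$ origin--destination pairs, so a single all-or-nothing assignment takes quadratic time. We show that the whole equilibrium problem can be solved faster. For any fixed accuracy, a randomized dual method finds approximate equilibrium link times and link flows in time $n^{7/4+o(1)}$ on every directed network. The time is $n^{3/2+o(1)}$ if the equilibrium times exceed the free-flow times by a bounded factor. Neither bound depends on the number of zones or on the number of links in a route. The method also gives a subquadratic approximation scheme for directed multicommodity flow with product demands. Under the Strong Exponential Time Hypothesis, a subquadratic method must depend polynomially on the inverse accuracy.

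\textbf{Keywords:} combined model, trip distribution, traffic assignment, capacity constraints, multicommodity flow, subquadratic algorithm
\end{abstract}

\section{Introduction}

Combined models replace the sequential four-step forecast by one convex program (Beckmann et al., 1956; Evans, 1976). Abrahamsson and Lundqvist (1999) formulated such a program with nested destination and mode choice. Kubentayeva et al. (2023) extended it to the stable dynamics model of Nesterov and de Palma (2003), and proved that a universal gradient method solves the dual problem in $O(\eps^{-2})$ iterations.

An iteration of their method, like an iteration of the Evans method, builds a shortest path tree from every origin and loads the trip matrix on these trees. They identify this all-or-nothing assignment as the main cost of the computation. If the network has size $n$ and the number of zones is proportional to $n$, it takes time $\Omega(n^2)$. No improvement in the number of iterations can remove this cost. However, the trip matrix of a combined model is not part of the input: it is determined by $O(n)$ numbers. One may therefore ask whether the equilibrium can be found without processing the network once per origin.

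The same obstacle is known for multicommodity flows. With $k$ origins, the methods of Grigoriadis and Khachiyan (1996) and Radzik (1997) use $\widetilde O(k\eps^{-2})$ minimum-cost flow computations; Kolmogorov (2026) extends this approach. Chen et al. (2025) obtain time $n^{1+o(1)}k/\eps$ and allow convex costs. M\k{a}dry (2010) obtains time $\widetilde O((|\mathcal E|+k')|\mathcal V|\eps^{-2})$ for $k'$ pairs. All these bounds are at least quadratic in our setting. Haeupler et al. (2024) avoid the product of the network size and the number of pairs, but for undirected graphs, explicitly listed pairs and constant-factor approximation. We know of no earlier subquadratic approximation scheme for a combined model.

The \textbf{main contributions} are as follows.
\begin{itemize}
\item We solve the nested combined model, with Beckmann or stable dynamics assignment, in time
\[
n^{3/2+o(1)}\sqrt{\min\{\kappa,\sqrt n\}}\;\eps^{-9}
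\]
(Theorem~\ref{thm:main} and Corollary~\ref{cor:eq}). Here $\kappa$ bounds the ratios of equilibrium to free-flow link times, and $\eps$ is the error per trip relative to a bound on trip costs. The time is at most $n^{7/4+o(1)}\eps^{-9}$ whatever the congestion.
\item We show that $2S$ runs of Dijkstra's algorithm estimate every link flow as accurately as a simulation of $S^2$ independent travellers (Lemma~\ref{lem:cross}). This is the source of the speed-up.
\item We approximate the throughput of product demands in any directed network in time $n^{7/4+o(1)}\eps^{-9}$ (Corollary~\ref{cor:product}).
\item We prove that, under the Strong Exponential Time Hypothesis, no subquadratic method has polylogarithmic dependence on $1/\eps$ (Theorem~\ref{thm:lower}).
\end{itemize}

Several ingredients are known. The random utility form of the nested logit model is due to McFadden (1978) and Cardell (1997), and its convex duality is developed by Galichon and Salani\'e (2022). One multi-source search with random shifts serves all nodes at once in the algorithms of Cohen (1997) and Miller et al. (2013). Lemma~\ref{lem:cross} applies the decomposition of Hoeffding (1948). Length-weighted regularization of flows appears in Fosgerau et al. (2022) and, in a related form, in Chen et al. (2025). Multiplicative updates of link lengths follow Garg and K\"onemann (2007). The new step is to couple samples of tastes with samples of origins through confidence intervals, and to bound the overloads that this coupling allows.

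The results are theoretical. The power of $1/\eps$ is large, and we report no experiments. We do not know whether the exponents $3/2$ and $7/4$ are optimal.

Section~\ref{sec:problem} states the model and its random utility form. Section~\ref{sec:dual} describes the method and analyses its convergence. Sections~\ref{sec:product} and~\ref{sec:lower} treat traffic assignment and trip distribution separately.

\section{Problem statement}\label{sec:problem}

We write the model of Kubentayeva et al. (2023, problem (P3)) as a flow problem in one expanded graph. All flows are measured as fractions of the total number of trips $N$, and all costs are per trip.

\subsection{Route Assignment Models}

The network is a directed graph $(\mathcal V,\mathcal E)$, and zones are nodes. Link $e$ has free-flow time $\bar t_e\ge0$, capacity $\bar f_e$ and potential $\sigma_e$.
\begin{itemize}
\item In the Beckmann model, $\sigma_e(f)=\int_0^f\tau_e(z)\,dz$, where $\tau_e$ is nondecreasing and $\tau_e(0)=\bar t_e$. An example is the BPR function $\tau_e(z)=\bar t_e(1+0.15(z/\bar f_e)^4)$.
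\item In the stable dynamics model, $\sigma_e(f)=\bar t_ef$ for $f\le\bar f_e$, and $\sigma_e(f)=+\infty$ otherwise.
\end{itemize}
No link needs to carry more than all the trips, so we put $\sigma_e(f)=+\infty$ for $f>1$. The conjugate
\[
\sigma_e^*(t)=\max_{0\le p\le1}\{tp-\sigma_e(p)\},\qquad t\ge0,
\]
is continuous and nondecreasing, with $0\le\sigma_e^*(t)\le t$ and $\sigma_e^*(\bar t_e)=0$.

\subsection{Trip Distribution with Modal Split}

There are fixed numbers of trip purposes $r$, agent types $a$ and modes $m$. Productions $l_i^{ra}$ and attractions $w_j^r$ have equal totals for each purpose. The destination choice parameters $\gamma_r$ and the mode choice parameters $\alpha_a$ satisfy
\[
0<\gamma_r\le\alpha_a .
\]
This is the usual condition for a nested logit model to be consistent with utility maximization. The mode constants $\beta_{am}$ are shifted to be nonnegative.

The \emph{expanded graph} has one sink. For each class $(r,a)$ it contains:
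\begin{itemize}
\item a copy of the network of each available mode $m$, where the copy of link $e$ has a fixed cost $c_e^m\ge0$;
\item an origin $o=(i,r,a)$ with supply $l_o=l_i^{ra}$ for each producing zone $i$, joined to node $i$ of the $m$-th copy by an arc of fixed cost $\beta_{am}/\alpha_a$;
\item a node $(j,r,a)$ for each attracting zone $j$, entered by an \emph{exit arc} $(j,m)$ from node $j$ of the $m$-th copy, and joined to the sink.
\end{itemize}
We regard the arcs from the nodes $(j,r,a)$ to the sink as copies of one \emph{attraction link} $(j,r)$. Its potential is $0$ on $[0,w_j^r]$ and $+\infty$ beyond. Since the totals are equal, these capacities enforce the attraction constraints exactly. From now on, $e$ ranges over both physical and attraction links.

Let $n=O(|\mathcal V|+|\mathcal E|)$ be the number of nodes and arcs of the expanded graph. Let $\omega=O(1)$ bound the number of copies of a link. Arcs are denoted by $b$, and $c_b\ge0$ is the fixed cost of $b$. For a vector $g$ on arcs, $g_e$ is its sum over the copies of $e$. For link times $t$, we put $t_b=t_e$ on the copies of $e$ and $t_b=0$ on the other arcs. Sums along a path $P$ are written $c(P)$, $t(P)$, and so on.

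Let $G_o$ be the set of unit flows from $o$ to the sink with values in $[0,1]$. For $g\in G_o$, let $q_{jm}$ be its flows on the exit arcs and $q_j=\sum_mq_{jm}$. With the parameters $\gamma,\alpha$ of the class of $o$, define
\[
F(g)=\la c,g\ra+H(q),\qquad
H(q)=\frac1\alpha\sum_{j,m}q_{jm}\ln q_{jm}+\Big(\frac1\gamma-\frac1\alpha\Big)\sum_jq_j\ln q_j+\frac{\ln n}{\gamma}.
\]
The function $F$ is convex and separable over arcs, and $0\le H\le\gamma^{-1}\ln n$. For costs $v=(v_{jm})$, the minimum of $\la v,q\ra+H(q)$ over the simplex is
\[
W(v)=\frac{\ln n}{\gamma}-\frac1\gamma\ln\sum_j\Big(\sum_me^{-\alpha v_{jm}}\Big)^{\gamma/\alpha}.
\]
It is attained at the nested logit shares $q(v)$. The chain rule for relative entropy gives
\begin{equation}\label{eq:kl}
\la v,q\ra+H(q)\ge W(v)+\alpha^{-1}\mathrm{KL}(q\,\|\,q(v)).
\end{equation}

\subsection{Combined distribution--modal split--assignment problem}

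Up to an additive constant, the combined problem is
\begin{equation}\label{eq:P}\tag{P}
\sum_e\sigma_e(f_e(g))+\sum_ol_oF(g^o)\to\min_{g^o\in G_o},\qquad f(g)=\sum_ol_og^o .
\end{equation}
Its trip matrix is $d_{ij}^{ram}=l_oq^o_{jm}$. We assume that it is feasible and denote its value by $P^*$. The dual problem is
\begin{equation}\label{eq:D}\tag{D}
D(t)=\Phi(t)-h(t)\to\max_{t\ge0},
\end{equation}
where
\[
h(t)=\sum_e\sigma_e^*(t_e),\qquad \Phi(t)=\sum_ol_o\Phi_o(t),\qquad \Phi_o(t)=\min_{g\in G_o}\{F(g)+\la t,g\ra\}.
\]
Weak duality gives $D(t)\le P^*$. Each $\Phi_o$ is nonnegative, concave and nondecreasing, and $\Phi_o(\lambda t)\le\lambda\Phi_o(t)$ for $\lambda\ge1$.

We have $\Phi_o(t)=W(v)$, where $v_{jm}$ is the least value of $(c+t)(P)$ over paths from $o$ to the sink through the exit arc $(j,m)$. So one run of Dijkstra's algorithm computes $\Phi_o(t)$ and the row $l_oq(v)$ of a trip matrix $d(t)$. In this way a vector of $O(n)$ times represents a whole trip matrix.

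\textbf{Computational model.} We are given a cost scale
\[
T\ge\max\{P^*,\ \max_r1/\gamma_r\}.
\]
The numbers $Nl_o$ are integers, and $N$ and $c_b/T$ are at most $n^{O(1)}$. Arithmetic, elementary functions and uniform sampling take unit time. So do the evaluation of $\sigma_e^*$, its inverse and a subgradient, which have closed forms for BPR and stable dynamics links. We use the following result.

\begin{theorem}[van den Brand et al., 2023, Theorem 1.1]\label{thm:mcf}
In a graph with $n$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded by $C$ in absolute value, an exact minimum-cost flow can be computed deterministically in time $n^{1+o(1)}\log U\log C$.
\end{theorem}

Convex piecewise linear costs reduce to this theorem by using one parallel arc per piece.

\subsection{Tastes as commodities}

For each class, take independent standard exponential variables $E_{jm}$ and positive stable variables $\Lambda_j$ with $\E e^{-s\Lambda_j}=\exp(-s^{\gamma/\alpha})$. The latter can be sampled by the formula of Kanter (1975). A \emph{taste} is the random cost vector $\xi$ that equals
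\[
\xi_{jm}=\frac1\alpha\ln\frac{E_{jm}}{\Lambda_j}+\frac{\ln n+\gamma_{\rm Eul}}{\gamma}
\]
on the exit arcs and vanishes elsewhere. Here $\gamma_{\rm Eul}$ is Euler's constant.

\begin{lemma}\label{lem:taste}
Let $P$ range over the paths from $o$ to the sink.
\begin{enumerate}
\item[(a)] The variable $\min_P(c+t+\xi)(P)$ has mean $\Phi_o(t)$ and variance at most $2T^2$.
\item[(b)] If $P$ is a random path, possibly dependent on $\xi$, and $g_b=\Pr[b\in P]$, then $F(g)\le\E(c+\xi)(P)$.
\item[(c)] For $L\ge1+\ln n$, we have $\Pr[|\xi_{jm}|>2LT]\le2e^{-L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditioning on the $\Lambda_j$ gives
\[
\Pr\Big[\min_{j,m}\Big(v_{jm}+\frac1\alpha\ln\frac{E_{jm}}{\Lambda_j}\Big)>s\Big]
=\exp\Big(-e^{\gamma s}\sum_j\Big(\sum_me^{-\alpha v_{jm}}\Big)^{\gamma/\alpha}\Big).
\]
Hence $\min_{j,m}(v_{jm}+\xi_{jm})$ is distributed as $W(v)+(\ln E+\gamma_{\rm Eul})/\gamma$, where $E$ is standard exponential. This proves (a). The case of a single exit arc proves (c).

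In (b), every $v$ satisfies $\la v,q\ra+\E\xi(P)\ge W(v)$. Since $H$ is convex and continuous, $\sup_v\{W(v)-\la v,q\ra\}=H(q)$.
\end{proof}

A traveller is thus a pair $(o,\xi)$ with \emph{independent} coordinates. All travellers with one origin form a single commodity. So do all travellers with one taste, since they have the same arc costs and the same sink. The next lemma shows what can be gained from using both groupings.

\begin{lemma}\label{lem:cross}
Fix $t$ such that shortest paths between nodes of each mode are unique. Let $f_e$ be the probability that the shortest path of a random traveller uses $e$. Then $2S$ runs of Dijkstra's algorithm give unbiased estimates of all the $f_e$, with variances at most $f_e(1-f_e)/S^2$.
\end{lemma}

\begin{proof}
Let $I(o,\xi)$ indicate that the path uses $e$. Draw $o_1,\dots,o_S$ and $\xi_1,\dots,\xi_S$ independently, and take
\[
\frac1S\sum_s\E_\xi I(o_s,\xi)+\frac1S\sum_{s'}\Big(\E_oI(o,\xi_{s'})-\frac1S\sum_sI(o_s,\xi_{s'})\Big).
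\]
A term of the first sum needs one search from $o_s$. A term of the second needs one backward search from the sink. The error is minus the average of
$I-\E_\xi I-\E_oI+f_e$ over the $S^2$ pairs $(o_s,\xi_{s'})$. This function has mean zero in each variable separately, so the $S^2$ terms are uncorrelated. It is an orthogonal projection of $I-f_e$, so its second moment is at most $f_e(1-f_e)$.
\end{proof}

Links with flows below $\eps/n$ together carry at most an $\eps$ fraction of the trips. So about $\sqrt n$ searches estimate the flows that matter.

\section{Dual approach with sampled tastes and origins}\label{sec:dual}

Lemma~\ref{lem:cross} alone does not give a fast method. A shortest path tree uses only one of $n$ parallel links, so any method that averages trees may need $n$ of them. We therefore route each taste by a regularized flow that spreads over nearly shortest paths.

This creates a second difficulty: the flow of one origin, averaged over all tastes, can no longer be computed by one search. We replace it by a flow that is consistent with the sampled tastes, is nearly shortest, and avoids overloaded links as far as possible.

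\subsection{Dual method for the equilibrium problem}

Let $\eps\in(0,1)$ and $\kappa\in[1,\infty]$, and put $\kappa'=\min\{\kappa,\sqrt n\}$. Let $L=\lceil C_0\ln(n/\eps)\rceil$ for a sufficiently large constant $C_0$. Set
\[
\eta=\frac\eps{12},\qquad\delta=\frac\eta L,\qquad\zeta=\frac{\eta}{25L^2},\qquad J=\Big\lceil\frac{4L}{\eta^2}\Big\rceil,\qquad K=\Big\lceil\frac{81\omega L\kappa'}{\eta^4}\Big\rceil,
\]
\[
S=\bigg\lceil\frac{2L}{\zeta}\sqrt{\frac{\omega n}{\eta^3K}}\bigg\rceil,\qquad R=KS,\qquad\Delta=\frac{4L}{\zeta S}.
\]
The method has $J$ epochs. An epoch has $K$ rounds, and a round has $S$ steps. The choice of $S$ ensures
\begin{equation}\label{eq:noise}
\frac{L\omega\Delta}{\eta\zeta R}\le\frac{\eta^2}{n}.
\end{equation}
By the choice of $C_0$, the number $2^L$ exceeds every fixed polynomial in $n,\eps^{-1},J,R$ that occurs below.

\textbf{Levels and quotas.} Let $\theta_e=\max\{t\le T:\sigma_e^*(t)\le\eta T/n\}$. For an attraction link, replace this by $\max\{\theta_e,\eta T\}$. For $k=0,1,\dots$ define the time and the quota of level $k$ by
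\[
t_{e,k}=(1+\eta)^k\theta_e,\qquad Q_{e,k}=p_{e,k}+\frac\eta n,\qquad p_{e,k}\in\partial\sigma_e^*(t_{e,k+1}).
\]
Note that $\theta_e\ge\eta T/n$ and $\theta_e\ge\min\{T,\bar t_e\}$. With $h_e^+(t)=\sigma_e^*(t)+\eta t/n$ we have
\begin{equation}\label{eq:levels}
\sum_eh_e^+(\theta_e)\le3\eta T,\qquad
t_{e,k+1}Q_{e,k}=\sigma_e(p_{e,k})+h_e^+(t_{e,k+1})\ge\frac{\eta T}{n}.
\end{equation}
The last inequality holds because $\theta_e=T$ or $\sigma_e^*(\theta_e)\ge\eta T/n$.

\textbf{Routing a taste.} Put $\psi(x)=x+\delta\sum_{k=1}^L(x-2^{-k})_+$. Its slopes lie in $[1,1+\eta]$. Given $t$ and a taste $\xi$, let $x$ minimize
\[
\phi_{t,\xi}(x)=\la c+\xi,x\ra+\sum_bt_b\psi(x_b)
\]
over the single-commodity flows that send the supplies $l_o$ to the sink. To apply Theorem~\ref{thm:mcf}, we first round the slopes up to multiples of $2^{-L}T$. All cycles have positive cost, so $x$ is acyclic.

Each node with positive outflow now independently chooses one outgoing arc, with probabilities proportional to $x$. This gives a \emph{forest} with a path $P_o$ from every origin to the sink. Define
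\[
\tilde g^o_b=\Pr[b\in P_o],\qquad \tilde f=\sum_ol_o\tilde g^o=\E x,\qquad V(t)=\E\min_x\phi_{t,\xi}(x),
\]
where the randomness is over both the taste and the forest. The identity $\tilde f=\E x$ follows by induction in a topological order of $x$. These three objects are used only in the analysis.

\textbf{Confidence intervals.} A round starts with $S$ independent tastes and their forests. Let $P_o^s$ be the paths of the $s$-th forest, and let $x_b^s=\sum_ol_o\mathbf 1[b\in P_o^s]$. Let $S_b$ be the first $s$ with $x_b^1+\dots+x_b^s\ge2L/\zeta^2$, or $S$ if there is none. Put
\[
X_b^o=\frac1{S_b}\sum_{s\le S_b}\mathbf 1[b\in P_o^s],\qquad X_b=\sum_ol_oX_b^o=\frac1{S_b}\sum_{s\le S_b}x_b^s .
\]
Heavily used arcs need fewer samples, and stopping early on them makes $X^o$ cheap to compute. The \emph{box} of origin $o$ is the set of $g\in G_o$ with
\begin{equation}\label{eq:box}
|g_b-X_b^o|\le\zeta(X_b^o+X_b)+\Delta\qquad\text{for all }b.
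\end{equation}

\textbf{Routing an origin.} During a round we keep a growing set $\cC$ of \emph{closed} links. A step draws an origin $o$ with probability $l_o$. By the procedure of Lemma~\ref{lem:row}, it finds a flow $g^o$ in the box such that
\begin{align}
F(g^o)+\la t,g^o\ra&\le(1+\eta)\Phi_o(t)+\eta T,\label{eq:rowcost}\\
\sum_{e\in\cC}t_eg_e^o&\le\sum_{e\in\cC}t_e\tilde g_e^o+T/K.\label{eq:rowclosed}
\end{align}
Let $z_b^o$ be the projection of $g_b^o-X_b^o$ onto $[-\Delta,\Delta]$. The step estimates the flow of \emph{all} origins on link $e$ by
\[
\hat y_e=(1+3\zeta)X_e+z_e^o .
\]

Algorithm~\ref{alg} closes a link when these estimates fill its quota. It raises the times of the closed links after each round, and lowers all times after each epoch. Every level has its own counter.

\begin{algorithm}[h]
\caption{Dual method with sampled tastes and origins}\label{alg}
\begin{algorithmic}[1]
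\REQUIRE accuracy $\eps$, cost scale $T$, parameter $\kappa$
\STATE $k_e:=0$, $Z_{e,k}:=0$, $U_{e,k}:=0$ for all $e,k$
\FOR{epoch $i=1,\dots,J$}
\FOR{round $=1,\dots,K$}
\STATE $t_e:=t_{e,k_e}$ for all $e$; $\cC:=\emptyset$; draw $S$ forests and compute $X$
\FOR{step $=1,\dots,S$}
\STATE draw $o$ and compute $X^o$, $g^o$, $\hat y$
\FORALL{$e\notin\cC$}
\STATE $Z_{e,k_e}:=Z_{e,k_e}+\hat y_e/R$
\IF{$Z_{e,k_e}\ge(1+8\eta)Q_{e,k_e}$}
\STATE $Z_{e,k_e}:=0$; $U_{e,k_e}:=U_{e,k_e}+1$; add $e$ to $\cC$
\ENDIF
\ENDFOR
\ENDFOR
\STATE $k_e:=k_e+1$ for all $e\in\cC$
\ENDFOR
\STATE $t_e^i:=t_{e,k_e}$ and then $k_e:=\max\{k_e-1,0\}$ for all $e$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The times and the flows are recovered from the final values of the counters:
\begin{equation}\label{eq:out}
\hat t=\frac1J\sum_{i=1}^Jt^i,\qquad
\hat f_e=\frac{\sum_k\rho_{e,k}\,p_{e,k}}{(1+\eta)J},\qquad
\rho_{e,k}=U_{e,k}+\frac{(Z_{e,k}-\eta^2/n)_+}{(1+8\eta)Q_{e,k}} .
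\end{equation}

\subsection{Convergence Analysis}

The first lemma says that the regularized flows are nearly shortest. It also says that raising the times of links that they use increases $V$ in proportion to this use. The second property fails for shortest path trees.

\begin{lemma}\label{lem:column}
Let $t\ge\theta$.
\begin{enumerate}
\item[(a)] $\Phi(t)\le V(t)\le(1+\eta)\Phi(t)$.
\item[(b)] For every origin,
\[
F(\tilde g^o)+\la t,\tilde g^o\ra\le(1+\eta)\Phi_o(t)+\eta T/4,\qquad t(P_o)\le2\Phi_o(t)+2\|\xi\|_\infty+T .
\]
\item[(c)] Let $\cC$ be any set of links, and obtain $t'$ from $t$ by multiplying the times on $\cC$ by $1+\eta$. Then
\[
\sum_{e\in\cC}t_e\tilde f_e\le\frac4\delta\big(V(t')-V(t)\big)+\frac{\|t\|_1}{nK}+\frac TK .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $x\le\psi(x)\le(1+\eta)x$ and Lemma~\ref{lem:taste}(a).

First suppose that the slopes are not rounded. By optimality, there are $s_b\in\partial\psi(x_b)\subseteq[1,1+\eta]$ such that $x$ is an uncapacitated minimum-cost flow for the linear costs $c_b+\xi_b+s_bt_b$. Every path $P_o$ is shortest for these costs, so
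\[
(c+\xi+t)(P_o)\le\min_P\,(c+\xi+(1+\eta)t)(P).
\]
Taking expectations and using Lemma~\ref{lem:taste}(a,b) gives the first claim of (b). The second follows because $H\ge0$ implies $\min_P(c+t)(P)\le\Phi_o(t)$.

For (c), let $x'$ minimize $\phi_{t',\xi}$. Optimality of $x$ for the linear costs gives
\[
\phi_{t',\xi}(x')-\phi_{t,\xi}(x)\ge\sum_bt_b\big[\psi(x_b')-\psi(x_b)-s_b(x_b'-x_b)\big]+\eta\sum_{e\in\cC}t_ex_e' .
\]
All the brackets are nonnegative. Let $b$ be a copy of a link of $\cC$ with $x_b\ge2^{1-L}$. Then $\psi$ has a breakpoint $z\in(x_b/4,x_b/2]$, and the bracket of $b$ is at least $\delta(z-x_b')_+$. So $b$ contributes at least
\[
\delta t_b\big((z-x_b')_++x_b'\big)\ge\delta t_bx_b/4 .
\]
The other copies of a link together carry at most $\omega2^{1-L}\le1/(nK)$. Taking expectations proves (c).

Rounding changes the cost of a path or of an acyclic flow by at most $n2^{-L}T$. It changes each jump of slope by at most $2^{-L}T$. The same arguments therefore hold with additive errors $O(n2^{-L}T/\delta)$. These are covered by the terms $\eta T/4$, $T$ and $T/K$ in the statement.
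\end{proof}

Call a round \emph{good} if all its tastes satisfy $\|\xi\|_\infty\le2LT$, and every $\tilde g^o$ satisfies \eqref{eq:box} with $\Delta/2$ in place of $\Delta$.

\begin{lemma}\label{lem:good}
Given the past, a round is good with probability at least $1-4n^2Se^{-L}$. In a good round,
\[
X_e\le2\tilde f_e+2\omega\Delta,\qquad 5\zeta\la t,X\ra\le\eta(\Phi(t)+T).
\]
\end{lemma}

\begin{proof}
Let $\hat p$ be the mean of $s$ independent Bernoulli variables with parameter $p$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,
\[
|\hat p-p|\le\sqrt{\frac{2pL}{s}}+\frac{2L}{3s}\le\frac{\zeta p}2+\frac L{\zeta s}+\frac{2L}{3s}.
\]
This implies $|\hat p-p|\le\zeta\hat p+2L/(\zeta s)$. Apply it to all $o$, $b$ and $s\le S$, and then take $s=S_b$. Either $S_bX_b\ge2L/\zeta^2$ and the last term is at most $\zeta X_b$, or $S_b=S$ and it equals $\Delta/2$. Together with Lemma~\ref{lem:taste}(c), this gives the probability bound.

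Averaging \eqref{eq:box} for $\tilde g^o$ over the origins gives $X_b-\tilde f_b\le2\zeta X_b+\Delta$, and hence the first inequality. Next, $X_b\le\sum_{s\le S}x_b^s/s$. By Lemma~\ref{lem:column}(b),
\[
\la t,X\ra\le(1+\ln S)\big(2\Phi(t)+4LT+T\big)\le5L^2(\Phi(t)+T).\qedhere
\]
\end{proof}

Although $\tilde g^o$ is unknown, it lies in the box. This is enough to compute a flow that is almost as good.

\begin{lemma}\label{lem:row}
In a good round, given $o$, $X^o$ and $\cC$, a deterministic procedure finds a flow in the box that satisfies \eqref{eq:rowcost} and \eqref{eq:rowclosed}. If $\|t\|_\infty\le2^LT$, it needs one run of Dijkstra's algorithm and $O(L)$ minimum-cost flows, each with $O(nL/\eta)$ arcs and $O(L)$-bit data.
\end{lemma}

\begin{proof}
Round the endpoints of the box inwards to multiples of $2^{-L}$. The box still contains $\tilde g^o$. Interpolate $q\ln q$ at $0$ and at $O(L/\eta)$ points of this grid, from some $q_0\le\eta/(16n)$ to $1$, with consecutive ratios at most $1+\eta$. The error is at most $\eta^2q/8+q_0$. This gives a convex, separable, piecewise linear function $B(g)$ within $\eta T/8$ of $F(g)+\la t,g\ra$.

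Put $A(g)=\sum_{e\in\cC}t_eg_e$ and $B_0=(1+\eta)\Phi_o(t)+7\eta T/8$. The condition $B(g)\le B_0$ implies \eqref{eq:rowcost}. By Lemma~\ref{lem:column}(b), $B(\tilde g^o)\le B_0-\eta T/2$.

For $\lambda\in[0,1]$, one minimum-cost flow with rounded slopes gives a flow $g_\lambda$ that minimizes $(1-\lambda)A+\lambda B$ over the box up to $\mu=2^{-L}T$. If $B(g_0)\le B_0$, return $g_0$. Otherwise use $B(g_1)\le B_0$ and bisect. After $O(L)$ steps we have $\lambda<\lambda'$ with $B(g_\lambda)>B_0\ge B(g_{\lambda'})$, and both flows are $2\mu$-optimal for $\lambda$.

Return their convex combination $g$, with the weights that average the two values of $B$ to $B_0$. Then $B(g)\le B_0$ and
\[
(1-\lambda)\big(A(g)-A(\tilde g^o)\big)\le2\mu-\lambda\eta T/2 .
\]
If $\lambda>1/2$, the right side is negative. Otherwise $A(g)-A(\tilde g^o)\le4\mu\le T/K$.
\end{proof}

In each step, define $g^o$ for \emph{every} origin as the flow that the procedure would return if $o$ were drawn. These flows route all the trips, although only one of them is computed. Let $f=\sum_ol_og^o$, and let $y$ be the expectation of $\hat y$ given everything before the draw of the origin.

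A step is \emph{open} for $e$ if $e\notin\cC$ at its start. Let $\hat Y_{e,k}$ and $Y_{e,k}$ be the running sums of $\hat y_e/R$ and $y_e/R$ over the steps that are open for $e$ and have $k_e=k$.

\begin{lemma}\label{lem:conc}
With probability at least $1-1/(2n)$, all rounds are good, every step satisfies
\begin{equation}\label{eq:y}
f_e+\zeta X_e\le y_e\le f_e+5\zeta X_e ,
\end{equation}
and at all times, for all $e$ and $k$,
\begin{equation}\label{eq:conc}
|\hat Y_{e,k}-Y_{e,k}|\le\eta Y_{e,k}+\eta^2/n .
\end{equation}
\end{lemma}

\begin{proof}
Stop the process at the first round that is not good. By \eqref{eq:box},
$|g_b^o-X_b^o-z_b^o|\le\zeta(X_b^o+X_b)$. Averaging over $o$ and summing over copies gives \eqref{eq:y}.

We have $|z_e^o|\le\omega\Delta$ and $|z_e^o|\le g_e^o+X_e^o$. So the conditional variance of $\hat y_e$ is at most
\[
\omega\Delta(f_e+X_e)\le\omega\Delta y_e/\zeta .
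\]
Take $\lambda=\eta\zeta/(\omega\Delta)$. Then $|\lambda(\hat y_e-y_e)|\le1$, and $e^s\le1+s+s^2$ gives
\[
\E\exp\big(\pm\lambda(\hat y_e-y_e)\big)\le\exp(\lambda\eta y_e).
\]
Hence $\exp\big(\lambda R[\pm(\hat Y_{e,k}-Y_{e,k})-\eta Y_{e,k}]\big)$ are supermartingales. Each of them ever exceeds $e^L$ with probability at most $e^{-L}$. By \eqref{eq:noise}, $L/(\lambda R)\le\eta^2/n$. A union bound over the $JK$ rounds and the at most $nJK$ counters in use completes the proof.
\end{proof}

We now relate the sums $Y_{e,k}$ to the weights in \eqref{eq:out}.

\begin{lemma}\label{lem:count}
On the event of Lemma~\ref{lem:conc}, the final values satisfy
\begin{align}
t_{e,k}Y_{e,k}&\ge(1+3\eta)\rho_{e,k}\big[\sigma_e(p_{e,k})+h_e^+(t_{e,k+1})\big],\label{eq:low}\\
(1-\eta)Y_{e,k}&\le(1+9\eta)\rho_{e,k}Q_{e,k}+\frac{2\eta^2}n+\sum\frac{4\tilde f_e}R,\label{eq:up}
\end{align}
where the sum is over the rounds in which $e$ is closed at level $k$.
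\end{lemma}

\begin{proof}
We omit the indices $e,k$. At all times, $\hat Y$ equals $(1+8\eta)QU+Z$ plus the amounts by which the counter overshot its threshold at the $U$ closings.

If $\rho>U$, the final value satisfies $\hat Y\ge(1+8\eta)Q\rho+\eta^2/n$. If $\rho=U\ge1$, then $\hat Y\ge(1+8\eta)Q\rho$ at the last closing. The sum $Y$ is nonnegative and nondecreasing, and $\eta^2/n\le\eta Q$. So in all cases \eqref{eq:conc} gives $(1+\eta)Y\ge(1+7\eta)Q\rho$. Since $1+7\eta\ge(1+3\eta)(1+\eta)^2$, inequality \eqref{eq:low} follows from \eqref{eq:levels}.

An overshoot is at most the last increment. By Lemma~\ref{lem:good} and \eqref{eq:noise}, this is at most
\[
\hat y_e/R\le(4\tilde f_e+5\omega\Delta)/R\le4\tilde f_e/R+\eta Q .
\]
Together with \eqref{eq:conc}, this proves \eqref{eq:up}.
\end{proof}

We can now prove the main result. Put $u_e=\min\{T,\kappa\bar t_e\}$ for physical links and $u_e=T$ for attraction links. If $\kappa=\infty$, put $u_e=T$ for all links.

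\begin{theorem}\label{thm:main}
With probability at least $1-1/n$, Algorithm~\ref{alg} runs in time
\[
n^{3/2+o(1)}\sqrt{\min\{\kappa,\sqrt n\}}\;\eps^{-9},
\]
and there are flows $\hat g^o\in G_o$ and a vector $\nu\ge0$ such that
\begin{gather}
\sum_e\sigma_e(\hat f_e)+\sum_ol_oF(\hat g^o)\le D(\hat t)+\eps T,\label{eq:gap}\\
(1-\eps)f_e(\hat g)\le\hat f_e+\nu_e\quad\text{for all }e,\qquad\sum_eu_e\nu_e\le\eps T.\label{eq:feas}
\end{gather}
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:conc}. Let $\hat g^o$ be the average of $g^o$ over all $JR$ steps. Let $\Phi_{\rm av}$, $D_{\rm av}$ and $M$ be the averages of $\Phi(t^i)$, $D(t^i)$ and $\|t^i\|_1/n$ over the epochs. Put $\Sigma=J^{-1}\sum_{e,k}\rho_{e,k}\sigma_e(p_{e,k})$.

\emph{Duality gap.} In epoch $i$ the times increase up to $t^i$. By \eqref{eq:rowcost}, \eqref{eq:y} and Lemma~\ref{lem:good}, each of its steps satisfies
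\[
\sum_ol_oF(g^o)+\la t,y\ra\le(1+2\eta)\Phi(t^i)+2\eta T .
\]
Average over the steps, and use $y\ge0$ and the convexity of $F$:
\begin{equation}\label{eq:avg}
\sum_ol_oF(\hat g^o)+\frac1J\sum_{e,k}t_{e,k}Y_{e,k}\le(1+2\eta)\Phi_{\rm av}+2\eta T .
\end{equation}
Let $N_{e,k}$ be the number of epochs with $t^i_e=t_{e,k+1}$. It counts the moves of link $e$ from level $k+1$ to level $k$, while $U_{e,k}$ counts the opposite moves. The link starts at level $0$, so
\begin{equation}\label{eq:cross}
N_{e,k}\le U_{e,k}\le\rho_{e,k}\le U_{e,k}+1\le N_{e,k}+2 .
\end{equation}
With \eqref{eq:levels}, this gives
\[
\frac1J\sum_{e,k}\rho_{e,k}h_e^+(t_{e,k+1})\ge\frac1J\sum_{i,e}h_e^+(t_e^i)-3\eta T=\Phi_{\rm av}-D_{\rm av}+\eta M-3\eta T .
\]
Substitute this and \eqref{eq:low} into \eqref{eq:avg}. Since $D_{\rm av}\le P^*\le T$, we obtain
\begin{equation}\label{eq:master}
\sum_ol_oF(\hat g^o)+\Sigma+\eta(\Phi_{\rm av}+M)\le D_{\rm av}+9\eta T\le2T .
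\end{equation}
All terms on the left are nonnegative. Hence $\Phi_{\rm av}+M\le2T/\eta$, and all times are at most $2nJT/\eta$.

Since $\theta_e\ge\eta T/n$, each link visits at most $2L/\eta\le\eta J/2$ levels. Also $\sum_kN_{e,k}\le J$, so \eqref{eq:cross} gives
\begin{equation}\label{eq:weights}
\sum_k\rho_{e,k}\le(1+\eta)J .
\end{equation}
Convexity and $\sigma_e(0)=0$ now imply $\sum_e\sigma_e(\hat f_e)\le\Sigma$. Concavity implies $D_{\rm av}\le D(\hat t)$. So \eqref{eq:master} proves \eqref{eq:gap}.

\emph{Flow on closed links.} If $e$ is closed in a round, define the \emph{spill} of this closing by
\[
s_e=\frac1R\Big(4\tilde f_e+\sum f_e\Big),
\]
where the sum is over the steps of the round that are not open for $e$. Since $\tilde f_e\le1$ and $f_e\le\omega$, we have $s_e\le5\omega/K$.

The set $\cC$ only grows during the round. For its final value, \eqref{eq:rowclosed} gives
\[
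\sum_{e\in\cC}t_es_e\le\frac5K\sum_{e\in\cC}t_e\tilde f_e+\frac T{K^2}.
\]
Apply Lemma~\ref{lem:column}(c) and sum over the $K$ rounds of epoch $i$. The increments of $V$ telescope, and their total is at most $2\Phi(t^i)$ by Lemma~\ref{lem:column}(a). Averaging over the epochs yields
\begin{equation}\label{eq:spill}
\frac1J\sum_{\text{all closings}}t_es_e\le\frac1K\Big(\frac{40}\delta\Phi_{\rm av}+5M+6T\Big)\le\frac{81T}{\delta\eta K}\le\frac{\eta^2T}{\kappa'} .
\end{equation}

\emph{Feasibility.} By \eqref{eq:y} and \eqref{eq:up}, every link satisfies
\[
(1-\eta)Jf_e(\hat g)\le(1+9\eta)\sum_k\rho_{e,k}Q_{e,k}+\frac{\eta^3J}n+\sum_{\text{closings of }e}s_e .
\]
Call a closing \emph{small} if its quota is below $5\omega/(\eta K)$. Any other closing has $s_e\le\eta Q_{e,k}$, so these closings add at most $\eta\sum_k\rho_{e,k}Q_{e,k}$. By \eqref{eq:weights},
$\sum_k\rho_{e,k}Q_{e,k}\le(1+\eta)J(\hat f_e+\eta/n)$. Dividing by $(1+10\eta)(1+\eta)J$ gives
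\[
(1-12\eta)f_e(\hat g)\le\hat f_e+\nu_e,\qquad\nu_e=\frac{2\eta}n+\frac1J\sum_{\text{small closings of }e}s_e .
\]

We claim that $u_e\le\kappa't_e/\eta$ at every small closing. If $\kappa\le\sqrt n$, this follows from $t_e\ge\theta_e$: indeed $u_e\le\kappa\theta_e$ for physical links, and $u_e\le\theta_e/\eta$ for attraction links. If $\kappa>\sqrt n$, a small quota forces a large time, because \eqref{eq:levels} gives
\[
t_e\ge\frac{\eta T}{2nQ_{e,k}}\ge\frac{\eta^2KT}{10\omega n}\ge\frac T{\sqrt n}\ge\frac{u_e}{\kappa'} .
\]
The claim and \eqref{eq:spill} give $\sum_eu_e\nu_e\le3\eta T$. This proves \eqref{eq:feas}.

\emph{Running time.} There are $JR=\widetilde O(\sqrt{n\kappa'}\,\eps^{-13/2})$ forests, and as many steps. All times are below $2^LT$. By Theorem~\ref{thm:mcf} and Lemma~\ref{lem:row}, the flow computations for one forest or one step take time $(n/\eps)^{1+o(1)}$.

It remains to compute $X^o$ without reading $S$ long paths. In forest $s$, store at each node a pointer to the next arc $b$ on its path that has $s\le S_b$. This takes time $O(n)$ per forest. Following the pointers computes $X^o$ in time $O(n+S+\sum_bS_bX_b^o)$. The last sum is at most $Sn$, and its conditional expectation is
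\[
\sum_bS_bX_b\le n(2L/\zeta^2+1).
\]
By the exponential moment bound, with probability at least $1-e^{-L}$ its total over all steps is $O(JRnL/\zeta^2+LSn)$. The whole running time is therefore $n^{3/2+o(1)}\sqrt{\kappa'}\,\eps^{-9}$.
\end{proof}

By \eqref{eq:gap}, the vector $\hat f$ respects all hard capacities and does not exceed any attraction. For $\kappa=\infty$ we have $\sum_e\nu_e\le\eps$. Scaling $\hat g$ by $1-\eps$ and deleting path flows of mass at most $\nu_e$ through each link then routes at least a $1-2\eps$ fraction of the trips within $\hat f$.

The routing $\hat g$ can have quadratic size and is not written out. The flow $\hat g^o$ of any chosen origin can be recovered within the same time bound, by replaying the steps for this origin.

Theorem~\ref{thm:main} holds for every value of the parameter $\kappa$. When $\kappa$ bounds the actual congestion, the output is close to the equilibrium.

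\begin{corollary}\label{cor:eq}
Let $g^*$ solve \eqref{eq:P}, with trip matrix $d^*$. Suppose that $D(t^*)=P^*$, $t^*\le u$ and $\Phi(t^*)\le T$. Then on the event of Theorem~\ref{thm:main},
\begin{gather*}
P^*-D(\hat t)+\sum_e\big[\sigma_e(\hat f_e)+\sigma_e^*(t_e^*)-t_e^*\hat f_e\big]\le3\eps T,\\
\|d(\hat t)-d^*\|_1\le\sqrt{6\eps T\max_a\alpha_a}.
\end{gather*}
Within the same time bound, $P^*$ can be estimated up to $4\eps T$ with high probability.
\end{corollary}

The number $\Phi(t^*)$ is the mean equilibrium cost of a trip, including the multipliers of the attraction constraints, plus at most $\max_r\gamma_r^{-1}\ln n$. For $\kappa=\infty$, the hypothesis says only that $T$ bounds this number and each $t_e^*$. The brackets are nonnegative. For a Beckmann link, the bracket equals $\int_{f_e(g^*)}^{\hat f_e}(\tau_e(z)-t_e^*)\,dz$, so it measures the distance to the equilibrium flow.

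\begin{proof}
Let $B$ be the sum of the brackets. By \eqref{eq:gap}, \eqref{eq:feas} and $F\ge0$,
\begin{align*}
D(\hat t)+\eps T&\ge B+\la t^*,\hat f\ra-h(t^*)+\sum_ol_oF(\hat g^o)\\
&\ge B+(1-\eps)\Phi(t^*)-h(t^*)-\eps T\ge B+P^*-2\eps T .
\end{align*}
Next, Fenchel's inequality gives
\[
P^*-D(\hat t)\ge\sum_ol_o\big[F(g^{*o})+\la\hat t,g^{*o}\ra-\Phi_o(\hat t)\big].
\]
By \eqref{eq:kl}, the right side is at least $\mathrm{KL}(d^*\|d(\hat t))/\max_a\alpha_a$. Pinsker's inequality gives the second bound.

Finally, one backward search computes $\sum_ol_o\min_P(c+\hat t+\xi)(P)$ for a random taste. By Lemma~\ref{lem:taste}(a), this has mean $\Phi(\hat t)$ and variance at most $2T^2$. A median of means of $\widetilde O(\eps^{-2})$ samples estimates $D(\hat t)$ up to $\eps T$.
\end{proof}

\section{Traffic Assignment with Product Demands}\label{sec:product}

The method also applies to fixed demands $d_{ij}=l_iw_j$, where $l$ and $w$ are probability vectors with a polynomially bounded common denominator. Uniform demand between all pairs of nodes is a special case. The \emph{throughput} is the largest total flow that fits within the capacities when each pair $(i,j)$ sends at most $l_iw_j$.

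\begin{corollary}\label{cor:product}
In any directed network of size $n$, the throughput of product demands can be computed up to an additive error $\eps$, with high probability, in time $n^{7/4+o(1)}\eps^{-9}$.
\end{corollary}

\begin{proof}
Use stable dynamics links with $\bar t_e=0$, zero fixed costs and no attraction links. Join each destination $j$ to the sink by an exit arc. Add one more exit arc, with $w_0=0$, that every origin can reach for free. Put
\[
H(q)=\sum_j(q_j-w_j)_+=1-\sum_j\min\{q_j,w_j\}.
\]
Then the throughput is $1-P^*$.

To draw a taste, choose $j$ with probability $w_j$. Put $\xi_j=0$, and put $\xi=1$ on the other exit arcs. Then
\[
\min_q\{\la v,q\ra+H(q)\}=\sum_jw_j\min\{v_j,\,1+\min_{j'}v_{j'}\}=\E\min_j(v_j+\xi_j).
\]
So Lemma~\ref{lem:taste} holds with $T=1$. The function $H$ is nonnegative, convex, separable and piecewise linear, and $\Phi_o$ is computed by one search. The proof of Theorem~\ref{thm:main} uses nothing else about the demand model.

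Here $\Phi(t)=\sum_{i,j}l_iw_j\min\{\mathrm{dist}_t(i,j),1\}\le1$, so some dual optimum satisfies $t^*\le1$. Apply the value estimate of Corollary~\ref{cor:eq} with $\kappa=\infty$ and accuracy $\eps/4$.
\end{proof}

\section{A Lower Bound for Trip Distribution}\label{sec:lower}

The polynomial dependence on $1/\eps$ is necessary even without congestion. We use a standard type of reduction from the orthogonal vectors problem. In this problem, given two sets of $N$ vectors in $\{0,1\}^{C\log N}$, one must decide whether some vector of the first set is orthogonal to some vector of the second. Assume the Strong Exponential Time Hypothesis for randomized algorithms. Then for each $\mu>0$ there is a $C$ for which the problem cannot be solved in time $O(N^{2-\mu})$ (Williams, 2005).

\begin{theorem}\label{thm:lower}
Under this hypothesis, there is no $\mu\in(0,1)$ for which $P^*$ can be estimated up to $\eps T$ in time $O(n^{2-\mu}\eps^{-\mu/4})$. This holds already for one class, one mode and constant link times, with the assumptions of Corollary~\ref{cor:eq} satisfied for $\kappa=1$.
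\end{theorem}

\begin{proof}
Make each vector of the first set an origin and each vector of the second set a destination, with one trip each. Take $\gamma=\alpha=1$. Add a node for each coordinate. Join an origin to this node, and this node to a destination, by a link of time $1$ whenever the vector has a one in that coordinate. Add a hub with links of time $2$ from all origins and links of time $1$ to all destinations.

Then $n=O(N\log N)$. The travel time $T_{ij}$ is $3$ for orthogonal pairs and $2$ for the others. If $d^0$ is the uniform matrix, then
\[
P^*=\ln(n/N)+\min_d\Big\{\sum_{i,j}T_{ij}d_{ij}+\mathrm{KL}(d\,\|\,d^0)\Big\},
\]
where $d$ has uniform marginals. If there is no orthogonal pair, the minimum is $2$. Otherwise, dropping the marginal constraints shows that it is at least
\[
-\ln\Big(N^{-2}\sum_{i,j}e^{-T_{ij}}\Big)\ge2+\frac{1-e^{-1}}{N^2}\ge2+\frac1{2N^2}.
\]

All $T_{ij}$ lie in $[2,3]$, so the optimal multipliers of the attraction constraints differ by at most $1$ and can be chosen in $[0,1]$. Hence $T=4+\ln n$ and $\kappa=1$ satisfy the assumptions of Corollary~\ref{cor:eq}. With $\eps=1/(5TN^2)$, the estimate decides the orthogonal vectors problem in time $N^{2-\mu/2+o(1)}$, a contradiction.
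\end{proof}

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Abrahamsson, T., Lundqvist, L. (1999). Formulation and estimation of combined network equilibrium models with applications to Stockholm. \emph{Transportation Science} 33.

Beckmann, M., McGuire, C.\,B., Winsten, C.\,B. (1956). \emph{Studies in the Economics of Transportation}. Yale University Press.

van den Brand, J., Chen, L., Kyng, R., Liu, Y.\,P., Peng, R., Probst Gutenberg, M., Sachdeva, S., Sidford, A. (2023). A deterministic almost-linear time algorithm for minimum-cost flow. \emph{FOCS}; arXiv:2309.16629.

Cardell, N.\,S. (1997). Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity. \emph{Econometric Theory} 13.

Chen, L., Graur, A., Sidford, A. (2025). Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373.

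Cohen, E. (1997). Size-estimation framework with applications to transitive closure and reachability. \emph{Journal of Computer and System Sciences} 55.

Evans, S.\,P. (1976). Derivation and analysis of some models for combining trip distribution and assignment. \emph{Transportation Research} 10.

Fosgerau, M., Paulsen, M., Rasmussen, T.\,K. (2022). A perturbed utility route choice model. \emph{Transportation Research Part C} 136.

Galichon, A., Salani\'e, B. (2022). Cupid's invisible hand: social surplus and identification in matching models. \emph{Review of Economic Studies} 89.

Garg, N., K\"onemann, J. (2007). Faster and simpler algorithms for multicommodity flow and other fractional packing problems. \emph{SIAM Journal on Computing} 37.

Grigoriadis, M.\,D., Khachiyan, L.\,G. (1996). Approximate minimum-cost multicommodity flows in $\widetilde O(\eps^{-2}KNM)$ time. \emph{Mathematical Programming} 75.

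Haeupler, B., Hershkowitz, D.\,E., Li, J., Roeyskoe, A., Saranurak, T. (2024). Low-step multi-commodity flow emulators. arXiv:2406.14384.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19.

Kanter, M. (1975). Stable densities under change of scale and total variation inequalities. \emph{Annals of Probability} 3.

Kolmogorov, V. (2026). Multiplicative weights for mixed block constraints and maximum multicommodity flow. arXiv:2611.01920.

Kubentayeva, M., Yarmoshik, D., Persiianov, M., Kroshnin, A., Kotliarova, E., Tupitsa, N., Pasechnyuk, D., Gasnikov, A., Shvetsov, V., Baryshev, L., Shurupov, A. (2023). Primal-dual gradient methods for searching network equilibria in combined models with nested choice structure and capacity constraints. arXiv:2307.00427.

Madry, A. (2010). Faster approximation schemes for fractional multicommodity flow problems via dynamic graph algorithms. \emph{STOC}; arXiv:1003.5907.

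McFadden, D. (1978). Modelling the choice of residential location. In \emph{Spatial Interaction Theory and Planning Models}. North-Holland.

Miller, G.\,L., Peng, R., Xu, S.\,C. (2013). Parallel graph decompositions using random shifts. \emph{SPAA}.

Nesterov, Yu., de Palma, A. (2003). Stationary dynamic solutions in congested transportation networks: summary and perspectives. \emph{Networks and Spatial Economics} 3.

Radzik, T. (1997). Fast deterministic approximation for the multicommodity flow problem. \emph{Mathematical Programming} 78.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoretical Computer Science} 348.
\par}

\end{document}
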